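\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ec}{\epsilon_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inapp}{\par\nobreak\hfill{\normalfont\small\itshape(Proof in the appendix)}}

\title{\bfseries Lower Bounds on Function Evaluations\\
under Mostly Corrupted Gradient Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated adaptive search protects itself against corrupted gradients by testing function values at every trial. We ask how many of these tests can be replaced by further gradient calls. The objective is $L$-smooth and $\mu$-strongly convex, function values are exact, and each gradient answer is exact with probability at least $p$ and otherwise wrong by at most $\ec$. For a target $\eps$ with $\Gamma=\ec^2/(\mu\eps)\ge1$, put $M=\min\{\Gamma,\sqrt{L/\mu}\}$ and $N=M(1+\ln(\Gamma/M))$. Then $O(N)$ function evaluations suffice. In dimension polynomial in $N$, we prove a trade-off for all randomized methods: if $A\ge2$, $p\le c/\ln^3A$ and $CA\le\Lambda\le M$, then a method with only $N/\Lambda$ function evaluations needs more than $N(\Lambda/A)^A$ gradient calls. Hence, for a sufficiently small fixed $p$ and large $M$, a budget of $O(N)$ gradient calls forces $\Omega(N)$ function evaluations. When $p$ lies below an inverse polylogarithmic threshold, $\Omega(N)$ evaluations are needed even with unlimited gradient calls. The constants $c,C$ are universal and not optimized, and the lower bounds do not cover moderate values of $p$.
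\end{abstract}

\section{Introduction}

Nesterov's method minimizes an $L$-smooth, $\mu$-strongly convex function $\phi$ with $O(\sqrt\kappa\ln(1/\eps))$ gradients, where $\kappa=L/\mu$, and it never evaluates $\phi$ \cite{Nes04}. Function values acquire a role once the gradients are unreliable. Stochastic line-search and trust-region methods check each step against the observed decrease. This check lets them work with estimates that are accurate only with some probability $p$ \cite{CS18,JSX24}, even when $p<1/2$ \cite{GRVZ18,SX25}. It also has a price, which matters if trusted values are more expensive than untrusted gradients.

Our starting point is Safeguarded Accelerated Adaptive Search (\texttt{SAAS}) of Zhang, Liao, Han and Guo \cite{ZLHG26}. One trial of \texttt{SAAS} obtains a gradient estimate $G$ at an extrapolated point $y$ and then makes one zeroth-order call to test
\[
f(y-\gamma G)\le f(y)-\theta\gamma\|G\|^2+\tau_{\mathrm{des}},
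\]
where $f$ estimates $\phi$. Their strongly convex analysis allows any $p>0$ when the corruption is bounded by $\ec$. It gives an accelerated trial bound for targets above a floor that grows with $\ec^2$. Their experiments also count the cost of the function evaluations separately. Two improvements are natural to ask for: a lower floor, and fewer tests. We show that the floor can be removed when the uncorrupted information is exact, and that for small $p$ any method that removes it efficiently must keep testing.

Classical lower bounds do not address this question, because they count all oracle calls together. If $p>1/2$ and accurate answers are exact, a majority vote recovers each gradient and no function value is needed. For smaller $p$, repeated calls leave a list of $O(1/p)$ candidates at each point. A method may then hope to discard the false candidates by checking their consistency with convexity.

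Convexity offers many such checks. Let $\phi_1,\dots,\phi_k$ be strongly convex with distinct minimizers $x_1,\dots,x_k$, where $k\ge2$, and let $\bar x$ be the average of these minimizers. If all the $\phi_i$ had the same gradient $g$ at $\bar x$, then
\[
0=\sum_i\langle g,\bar x-x_i\rangle\ge\sum_i\bigl(\phi_i(\bar x)-\phi_i(x_i)\bigr)>0 .
\]
Every set of candidate objectives can therefore be split by a single query. A hard family must keep the number of distinct gradients small at all mixtures of its minimizers simultaneously. Our main construction does this for $2^D$ objectives with only $O(\ln^3D)$ distinct value--gradient pairs at any point, and with condition number $O(D^2)$.

\subsection{Problem setting and oracle models}

\begin{assumption}[Objective]\label{ass:obj}
The function $\phi\colon\R^n\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu\le L$, and its minimum $\phi^\star$ satisfies $\phi(0)-\phi^\star\le\ec^2/\mu$.
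\end{assumption}

\begin{assumption}[Oracles]\label{ass:oracle}
A first-order call at $y$ returns a fresh sample $G$ from a measurable probability kernel $\mathbb P_y$, where
\[
\mathbb P_y\{G=\nabla\phi(y)\}\ge p,\qquad
\mathbb P_y\{\|G-\nabla\phi(y)\|\le\ec\}=1 .
\]
A zeroth-order call returns the exact values of $\phi$ at up to three points.
\end{assumption}

\begin{remark}[Relation to the \texttt{SAAS} oracles]
These are instances of $\mathrm{cFO}(0,0,1-p,\ec)$ and $\mathrm{bZO}(0)$ in \cite{ZLHG26}. The lower bounds therefore hold for all values of the remaining error parameters of that paper. The bound on $\phi(0)-\phi^\star$ is a normalization: gradient descent reaches a gap of $O(\ec^2/\mu)$ from any starting point without function values (see the proof of Theorem~\ref{thm:upper}).
\end{remark}

\begin{definition}[Methods and success]
An \emph{instance} is an objective together with a kernel. A point $x$ is an \emph{$\eps$-solution} if $\phi(x)-\phi^\star\le\eps$. A \emph{$(T,F)$-method} is an adaptive randomized procedure that knows $L,\mu,p,\ec,\eps$, makes at most $T$ first-order and $F$ zeroth-order calls, and returns a point. It \emph{solves} the instance if the returned point is an $\eps$-solution. It \emph{hits} if the returned point or any queried point is an $\eps$-solution.
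\end{definition}

Hitting is the weaker requirement, and it covers the objective-gap stopping time of \cite{ZLHG26}: if that time is at most $t$, the first $t$ trials form a $(t,t)$-method that hits. Throughout, $c$ and $C$ are positive universal constants whose values may differ between statements. We assume $\eps\le\ec^2/\mu$ and write
\begin{equation}\label{eq:N}
\Gamma=\frac{\ec^2}{\mu\eps},\qquad
M=\min\{\Gamma,\sqrt\kappa\},\qquad
N=M\Bigl(1+\ln\frac\Gamma M\Bigr).
\end{equation}
For $\Gamma\ge\kappa$, the quantity $N$ has the accelerated order $\sqrt\kappa\,(1+\ln\Gamma)$.

\subsection{Contributions}

The lower bounds below hold in every dimension $n\ge CN^5$.
\begin{itemize}[leftmargin=0.4cm]
\item
We prove a trade-off between the two oracles at fixed reliability. If $A\ge2$, $p\le c/\ln^3A$ and $CA\le\Lambda\le M$, then reducing the function evaluations to $N/\Lambda$ raises the gradient calls above $N(\Lambda/A)^A$ (Theorem~\ref{thm:trade}).

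\item
For $M\ge C$ and $p\le cM/(N\ln^3M)$, we construct $2^{cN}$ objectives that have disjoint sets of $\eps$-solutions and share a single first-order oracle. They require $\Omega(N)$ function evaluations however many gradients are sampled (Theorem~\ref{thm:free}). A method with $O(N)$ evaluations exists for every $p>0$ (Theorem~\ref{thm:upper}), so the order $N$ is exact in this range.

\item
For general convex objectives with a minimizer of norm at most $\Omega$, the same bounds on function evaluations hold with $M=N=\min\{\ec^2\Omega^2/\eps^2,\sqrt{L\Omega^2/\eps}\}$ (Corollary~\ref{cor:convex}).
\end{itemize}

\section{Construction: Many Objectives with Few Gradients}

We first build piecewise linear functions with few distinct local pieces. We then enlarge the family by two compositions and smooth it.

\subsection{Polyhedral families}

\begin{definition}[Family]\label{def:family}
Let $\Sigma$ be a finite set of labels and $\cI$ a finite set of coordinates with a distinguished element $0$. Each label $\sigma$ has a vertex $\chi_\sigma\in\{0,1\}^{\cI}$ with $(\chi_\sigma)_0=1$ and at most $w$ nonzero entries. It also has a function $g_\sigma\colon\R^{\cI}\to\R$, which is a maximum of finitely many linear forms whose coefficient vectors have $\ell_1$-norm at most $K$. Put
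\[
Z=\operatorname{conv}\{\chi_\sigma:\sigma\in\Sigma\},\qquad
\cB(z)=\{\zeta:\|\zeta-z\|_\infty\le\eta\}\quad(z\in Z).
\]
A label $\sigma$ is \emph{low at $z$} if $g_\sigma<1/2$ somewhere on the box $\cB(z)$. These data form a \emph{family with parameters $(w,K,\eta)$}, where $K\ge1\ge\eta>0$, if
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $g_\sigma\le0$ on $\cB(\chi_\sigma)$ for every $\sigma$;
\item at each $z\in Z$, at most one label is low.
\end{enumerate}
The family has \emph{multiplicity} $m$ if, for every $z\in Z$, there are at most $m$ distinct restrictions $g_\sigma|_{\cB(z)}$.
\end{definition}

Each $g_\sigma$ is convex, positively homogeneous and $K$-Lipschitz for $\|\cdot\|_\infty$, so $|g_\sigma|\le2K$ on every box. In formulas that define a family, \emph{every constant term is understood to be multiplied by $\zeta_0$}. This keeps the forms linear and changes nothing on $Z$.

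\subsection{The window family}

Fix $J\ge1$, and let $D=2^J$ and $\Delta=1/(4D)$. The coordinates are the nodes of the binary tree of depth $D$, with the root as coordinate $0$, and the labels are the leaves. Write $|u|$ for the depth of $u$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Let $\chi_\sigma$ be the indicator of $\{u:u\preceq\sigma\}$. Then $Z$ is the set of unit flows: masses are nonnegative, the root has mass one, and the mass of an internal node is the sum of the masses of its children.

A \emph{window} is a pair $(u,j)$ with $|u|<D$, $0\le j\le J$, and $2^j$ dividing $|u|$. Its \emph{exits} are the descendants $v$ of $u$ at depth $|u|+2^j$. With $\beta_u=1-\Delta(|u|+1)$, the forms of this window are
\begin{equation}\label{eq:forms}
Q_{u,j}(\zeta)=\beta_u-(2-j/J)\zeta_u,\qquad
P_{u,j,v}(\zeta)=Q_{u,j}(\zeta)+32\zeta_v-8\zeta_u-\Delta/2 .
\end{equation}
The form $Q_{u,j}$ is \emph{admissible} for $\sigma$ if $u\preceq\sigma$. The form $P_{u,j,v}$ is admissible if $u\preceq\sigma$ and $v\not\preceq\sigma$. Let $g_\sigma$ be the maximum of the forms admissible for $\sigma$.

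The forms $P$ penalize mass that leaves the path to $\sigma$. The term $j/J$ slightly favors longer windows. Where the flow runs through a long window almost without loss, all leaves that branch off inside it are thus governed by the same forms.

Given a flow $z$, call the child of larger mass \emph{heavy} and the other child \emph{light}, with ties resolved in a fixed way. Edges inherit these names. The \emph{heavy path} follows heavy edges from the root to a leaf.

\begin{lemma}[Window family]\label{lem:window}
The functions $g_\sigma$ form a family with parameters $(D+1,\,43,\,1/(1600D))$ and multiplicity $O(J^3)$. For every $z\in Z$, only the leaf of the heavy path can be low. Moreover, $g_\sigma|_{\cB(z)}$ is determined by the path to $\sigma$ up to and including its third light edge, or by the whole path if it has fewer light edges.
\end{lemma}

\begin{proof}
Each form has coefficient norm at most $1+10+32=43$. Since $\eta=\Delta/400$, its value anywhere in a box differs from its value at the center by less than $\Delta/8$. Fix $z\in Z$.

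\smallskip\noindent\emph{Step 1: Properties (F1) and (F2).}
At $\chi_\sigma$, every admissible form is at most $-\Delta$, which gives (F1). If $\sigma$ leaves a node $t$ by the light edge, and $t'$ is the heavy child, then $P_{t,0,t'}$ is admissible and
\begin{equation}\label{eq:light}
P_{t,0,t'}(z)\ge\beta_t+6z_t-\Delta/2 .
\end{equation}
Since $\beta_t\ge3/4$ and $\Delta\le1/8$, such a leaf has $g_\sigma\ge1/2$ on $\cB(z)$. Only the leaf of the heavy path can be low, which gives (F2).

\smallskip\noindent\emph{Step 2: Relevant windows lie on $O(J)$ paths.}
Call a form \emph{relevant} if, for some $\sigma$, it is admissible and its value at $z$ is at least $g_\sigma(z)-\Delta/4$. A form that attains $g_\sigma$ anywhere on $\cB(z)$ is relevant. A window is relevant if one of its forms is.

Take a form of the window $(u,j)$ that is relevant through the leaf $\sigma$. Because $z_v\le z_u$ for each exit $v$, its value at $z$ is at most
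\begin{equation}\label{eq:cap}
\beta_u+(22+j/J)z_u\le\beta_u+23z_u .
\end{equation}
Let $t$ be a proper ancestor of $u$. Comparing \eqref{eq:cap} with the admissible form $Q_{t,0}$ gives
\begin{equation}\label{eq:depth}
\Delta(|u|-|t|)\le25z_t+\Delta/4 .
\end{equation}
If the edge from $t$ toward $u$ is light, comparing \eqref{eq:cap} with \eqref{eq:light} gives $23z_u\ge6z_t+\Delta/4$, and hence
\begin{equation}\label{eq:mass}
z_u>z_t/4 .
\end{equation}
Finally, a relevant form $P_{u,j,v}$ can be compared with $Q_{u,j}$, which gives
\begin{equation}\label{eq:exit}
z_v>z_u/4 .
\end{equation}
A light edge at least halves the mass. Thus \eqref{eq:mass} allows at most one light edge above $u$, and \eqref{eq:exit} allows at most one more between $u$ and $v$. By \eqref{eq:exit}, each window also has at most three relevant forms $P$.

Call a node $t$ of the heavy path a \emph{fork} if a relevant window starts at or below its light child. A fork has $z_t\ge3\Delta/100$ by \eqref{eq:depth}, and its heavy child has mass below $3z_t/4$ by \eqref{eq:mass}. There are therefore $O(J)$ forks. Every relevant window starts on the heavy path or on the \emph{side path} of a fork, which begins at its light child and continues along heavy edges.

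\smallskip\noindent\emph{Step 3: The enclosing window is thin or leaky.}
Keep the relevant form and the leaf $\sigma$ from Step 2, and suppose $j<J$. Let $u'\preceq u$ be the deepest node whose depth is divisible by $2^{j+1}$. Put $a=z_{u'}$ and $\rho=1/(64J)$. We claim that $(u',j+1)$ is \emph{thin}, meaning $a\le2J\Delta$, or \emph{leaky}, meaning that each of its exits has mass below $(1-\rho)a$.

Suppose it has an exit $v'$ with $z_{v'}\ge(1-\rho)a$. If $v'\preceq\sigma$, then $z_u\ge(1-\rho)a$, and each exit $v\not\preceq\sigma$ of $(u,j)$ has $z_v\le\rho a\le z_u/4$. By \eqref{eq:exit}, our form is $Q_{u,j}$, and
\[
Q_{u',j+1}(z)-Q_{u,j}(z)\ge(1/J-2\rho)a .
\]
If $v'\not\preceq\sigma$, then $P_{u',j+1,v'}$ is admissible for $\sigma$, and
\[
P_{u',j+1,v'}(z)\ge\beta_u+\bigl(22+(j+1)/J-32\rho\bigr)a-\Delta/2 .
\]
By \eqref{eq:cap} and $z_u\le a$, in both cases an admissible form exceeds ours by at least $a/(2J)-\Delta/2$. Relevance bounds this difference by $\Delta/4$, so the enclosing window is thin.

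\smallskip\noindent\emph{Step 4: Counting.}
There is one window with $j=J$. Next consider the relevant windows whose enclosing window is thin. On each of the $O(J)$ root-to-leaf paths from Step 2, let $t$ be the first node of mass at most $2J\Delta$. Then $t\preceq u$, and \eqref{eq:depth} gives $|u|-|t|\le50J+1$. Summing over paths, nodes and levels gives $O(J^3)$ windows.

For the remaining windows, fix $j$. On a given path, each $u'$ corresponds to at most two nodes $u$. Windows of level $j+1$ on a path occupy consecutive depth ranges, and the mass along the path drops by a factor of at least $1/(1-\rho)$ across each leaky one.
\begin{itemize}[leftmargin=0.6cm]
\item If $u$ is on the heavy path, then $2J\Delta<z_{u'}\le1$. This leaves at most $1+\rho^{-1}\ln(1/\Delta)=O(J^2)$ choices of $u'$.
\item Let $u$ be on the side path of a fork $t$. If $u'\preceq t$, then $u'$ is determined by $t$ and $j$. Otherwise $z_t/4<z_{u'}\le z_t/2$ by \eqref{eq:mass}, which leaves at most $1+\rho^{-1}\ln2=O(J)$ choices.
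\end{itemize}
Summing over forks and levels again gives $O(J^3)$ windows.

Mark the nodes $u$ and $v$ that appear in relevant forms. There are $O(J^3)$ marked nodes, and each lies below at most two light edges. On $\cB(z)$, the function $g_\sigma$ is the maximum of the relevant forms admissible for $\sigma$. This set of forms is determined by the deepest marked node on the path to $\sigma$, which proves the remaining assertions.
\end{proof}

\subsection{Products and chains}

The multiplicity in Lemma~\ref{lem:window} grows with the number of labels. The next lemma increases the number of labels at a fixed multiplicity, at the price of larger coefficients.

\begin{lemma}[Product]\label{lem:product}
Let $J,\ell\ge1$ be integers, $D=2^J$ and $K=2^{22\ell}$. There is a family with $2^{\ell D}$ labels, at most $\ell2^{D+1}$ coordinates, parameters $(\ell D+1,\,K,\,1/(1600DK))$, and multiplicity $O(J^3)$ uniformly in $\ell$.\inapp
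\end{lemma}

The number of labels here is $K^{D/22}$, so it can be any fixed power of $K$. We next place $S$ copies of a family in sequence. A query can see beyond one copy only if the label of that copy belongs to a short list of guesses.

\begin{lemma}[Chain]\label{lem:chain}
Take a family with labels $\Sigma$, $|\Sigma|\ge2$, coordinates $\cI$, parameters $(w,K,\eta)$ and multiplicity $m$. For each integer $S\ge1$ there is a family $(G_\sigma)_{\sigma\in\Sigma^S}$ with at most $|\Sigma|^S|\cI|$ coordinates and parameters $(Sw,\,10K,\,\eta/(36KS))$, with the following property. For every point $z$ of its polytope and every word $u$ of length less than $S$, there is a set $\Pi(z,u)\subseteq\Sigma$ of at most $10K$ letters such that, among the words $\sigma$ beginning with $uv$ for some $v\notin\Pi(z,u)$,
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item none is low at $z$;
\item $G_\sigma|_{\cB(z)}$ depends only on $v$ and takes at most $m$ values.
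\end{enumerate}
\inapp
\end{lemma}

\subsection{Smooth strongly convex objectives}

The last step embeds a family in low dimension, repeats it at $R$ decreasing scales, and takes a Moreau envelope. The envelope depends only on local restrictions, so it preserves the counts above.

\begin{lemma}[Smoothing]\label{lem:smooth}
Take a family with parameters $(w,K,\eta)$ and an integer $R\ge1$ such that
\begin{equation}\label{eq:smooth}
\kappa\ge64Kw/\eta,\qquad \Gamma\ge1152K^2w\,(16K)^{R-1}.
\end{equation}
In every dimension $n\ge R\lceil16(w/\eta)^2\ln|\cI|\rceil$ there are objectives $\phi_\omega$, indexed by $\omega=(\omega^1,\dots,\omega^R)\in\Sigma^R$, that satisfy Assumption~\ref{ass:obj} and whose gradients differ pairwise by at most $\ec$ everywhere. Each $x\in\R^n$ determines points $z^1,\dots,z^R\in Z$ such that, if $s$ is the first index for which $\omega^s$ is not low at $z^s$, then
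\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $x$ is not an $\eps$-solution of $\phi_\omega$;
\item $\phi_\omega(x)$ and $\nabla\phi_\omega(x)$ are determined by $x$, $s$ and $g_{\omega^s}|_{\cB(z^s)}$.
\end{enumerate}
If $R=1$, the minimizer of each $\phi_\omega$ has squared norm at most $\eps/\mu$.\inapp
\end{lemma}

When a proof selects a representation of a point in a polytope, we take the one of least Euclidean norm. All resulting objects are semialgebraic in $x$, so the kernels defined below are measurable.

\section{Complexity analysis}

\subsection{A common hitting bound}

Any family with many labels and small multiplicity yields a trade-off. After chaining, the unknown objective is described by a long word. Its letters must be learned in order, each by a function evaluation or by guessing.

\begin{theorem}[From a family to a trade-off]\label{thm:common}
Suppose there is a family with parameters $(w,K,\eta)$ and multiplicity $m$ such that $1/\eta\le K^2w$, $|\Sigma|\ge80K$ and $|\Sigma||\cI|\le8^w$. Let
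\[
p\le1/m,\qquad 2^{24}K^2w\ln(160K)\le\Lambda\le M,\qquad n\ge CN^5 .
\]
Then every $(T,F)$-method with $F\le N/\Lambda$ and $T\le N|\Sigma|/(80K\Lambda)$ hits with probability at most $1/4$ on some instance satisfying Assumptions~\ref{ass:obj} and~\ref{ass:oracle}.
\end{theorem}

\begin{proof}
\emph{Step 1: Objectives.}
Put
\[
S=\Bigl\lfloor\frac{M}{2^{18}K^2w}\Bigr\rfloor\ge1,\qquad
R=1+\Bigl\lfloor\frac{\ln(\Gamma/M)}{\ln(160K)}\Bigr\rfloor,\qquad W=RS .
\]
Then $N/(2M\ln(160K))\le R\le N/M$ and $S\ge M/(2^{19}K^2w)$, so $W\ge16N/\Lambda$. Apply Lemma~\ref{lem:chain} and then Lemma~\ref{lem:smooth}. The conditions \eqref{eq:smooth} hold for the chain because
\[
23040K^2S^2w/\eta\le23040(K^2Sw)^2\le M^2\le\kappa,\qquad
115200K^2Sw\,(160K)^{R-1}\le M\cdot\frac\Gamma M .
\]
For the chain, the ratio $w/\eta$ is at most $M^2$, and the logarithm of the number of coordinates is $O(M)$. Hence dimension $CN^5$ suffices.

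\smallskip\noindent\emph{Step 2: The oracle.}
Read $\omega$ as a word $\omega_1\cdots\omega_W$ over $\Sigma$, consisting of $R$ blocks of length $S$. Fix $x$, with associated points $z^1,\dots,z^R$. A letter in block $i$ \emph{passes at $x$} if it belongs to $\Pi(z^i,u)$, where $u$ is the preceding part of that block. The set of passing letters at position $j$ has at most $10K$ elements and depends only on $x$ and $\omega_{<j}$.

Let $j$ be the first position that does not pass. By Lemma~\ref{lem:chain}(a), its block is not low, so $x$ is not an $\eps$-solution. If an earlier block is not low, Lemma~\ref{lem:smooth}(b) shows that $\omega_{<j}$ determines the pair $(\phi_\omega(x),\nabla\phi_\omega(x))$. Otherwise Lemmas~\ref{lem:smooth}(b) and~\ref{lem:chain}(b) apply to the block of $j$. In both cases, given $x$, $j$ and $\omega_{<j}$, the pair is a function of the non-passing letter $\omega_j$ and takes at most $m$ values.

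Let $\mathbb P_x$ be uniform on the corresponding set of at most $m$ gradients. If all positions pass, let it return $\nabla\phi_\omega(x)$. This kernel satisfies Assumption~\ref{ass:oracle}, and it depends on $\omega$ only through the passing prefix.

\smallskip\noindent\emph{Step 3: Revealing the word.}
Draw $\omega$ uniformly. Fix the random seed of the method and the auxiliary uniform variables used to sample from the kernels; these are independent of $\omega$. Split each zeroth-order call into at most three queries, and treat the returned point as one final first-order query.

Process a query by scanning positions until one does not pass. When the scan reaches a letter that has not been revealed, we say that this position is \emph{tested}. If it passes, the letter is revealed and the scan continues. If it fails, the scan stops, and the letter is revealed only for a zeroth-order query. By Step 2, the revealed letters and test outcomes determine all answers.

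Let $h=\lfloor|\Sigma|/(80K)\rfloor\ge1$. Call position $j$ \emph{cheap} if one of its first $h$ tests passes. Given $\omega_{<j}$, the run up to the moment when $\omega_j$ is revealed agrees with the run in which every test at $j$ fails. The first $h$ sets tested at $j$ in that run depend only on $\omega_{<j}$. Therefore $j$ is cheap with probability at most $10Kh/|\Sigma|\le1/8$. By Markov's inequality, at least $W/2$ positions are cheap with probability at most $1/4$.

Suppose the method hits with fewer than $W/2$ cheap positions. A hit requires all positions to pass, so all letters are revealed. At most $3F\le W/4$ of them are revealed by failed tests. More than $W/4$ positions are thus revealed by a passing test after at least $h$ failed tests. These failed tests belong to first-order calls, and each call has at most one. Hence
\[
T>\frac{hW}4\ge\frac{|\Sigma|}{160K}\cdot\frac{4N}\Lambda ,
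\]
contrary to the budget. The hitting probability, averaged over $\omega$, is therefore at most $1/4$.
\end{proof}

\subsection{Strongly Convex Objectives}

In this subsection, all instances satisfy Assumptions~\ref{ass:obj} and~\ref{ass:oracle}. Applying Theorem~\ref{thm:common} to the product family gives the main result.

\begin{theorem}[Trade-off between the two oracles]\label{thm:trade}
Let $A\ge2$, $p\le c/\ln^3A$, $CA\le\Lambda\le M$ and $n\ge CN^5$. Every $(T,F)$-method with
\[
F\le\frac N\Lambda\qquad\text{and}\qquad T\le N\Bigl(\frac\Lambda A\Bigr)^A
\]
hits with probability at most $1/4$ on some instance.\inapp
\end{theorem}

\begin{corollary}[Fixed reliability]\label{cor:fixed}
Let $n\ge CN^5$, and consider a $(T,F)$-method that hits with probability greater than $1/4$ on every instance.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Linear gradient budget.} If $p\le c$, $b\ge1$, $M\ge C\sqrt b$ and $T\le bN$, then $F>N/(C\sqrt b)$.
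\item \emph{Polynomial gradient budget.} For all $a>0$ and $\iota\in(0,1)$ there are $p_1,M_1>0$, depending only on $a$ and $\iota$, such that $p\le p_1$, $M\ge M_1$ and $T\le NM^a$ imply $F>NM^{-\iota}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $A=2$ and let $\Lambda$ be a sufficiently large constant multiple of $\sqrt b$. For (ii), take $A=\max\{2,2a/\iota\}$ and $\Lambda=M^\iota$. Then $\Lambda\ge CA$ and $(\Lambda/A)^A\ge M^a$ for large $M$.
\end{proof}

If $p$ decreases polylogarithmically, the gradient budget can be removed altogether.

\begin{theorem}[Unlimited gradient calls]\label{thm:free}
Let $M\ge C$, $n\ge CN^5$ and
\[
p\le\frac{c}{(1+\ln(\Gamma/M))\ln^3M}.
\]
There are at least $2^{cN}$ objectives with pairwise disjoint sets of $\eps$-solutions, and a single kernel that satisfies Assumption~\ref{ass:oracle} for all of them. Let one of these objectives be drawn uniformly. A method with $F\le cN$ solves it with probability at most $1/4$, for any $T$ and even if it knows the kernel. If also $T\le2^{cN}$, the method hits with probability at most $1/4$.\inapp
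\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $p>0$, $\delta\in(0,1)$ and dimension $n$, some $(T,F)$-method solves every instance with probability at least $1-\delta$, where
\[
F\le53N,\qquad T=O\bigl(p^{-1}N\ln(2N/\delta)+M\kappa\ln(2\kappa)\bigr).
\]
If $\Gamma\ge\kappa$, the term $M\kappa\ln(2\kappa)$ can be omitted.\inapp
\end{theorem}

\begin{remark}[Sharpness]
Under the conditions of Theorem~\ref{thm:free}, the least number of function evaluations needed to solve the problem with probability $1/2$ is $\Theta(N)$. It grows like $\ec^2/(\mu\eps)$ until this ratio reaches $\sqrt\kappa$, and logarithmically afterwards.

For fixed $p$ and $\delta$, and $\Gamma\ge\kappa$, Theorem~\ref{thm:upper} uses $O(N\ln N)$ gradient calls. If $p\le c/\ln^3A$, Theorem~\ref{thm:trade} shows that its function evaluations cannot be reduced at this budget by more than a factor $O((\ln N)^{1/A})$, provided $M$ exceeds that factor.
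\end{remark}

\begin{remark}[Position relative to the \texttt{SAAS} bound]
In the notation of \cite{ZLHG26}, the strongly convex cFO theorem requires $\eps>(\delta_{\mathrm g}C_2/r_\mu^{\mathrm c})^2$, where $\delta_{\mathrm g}=1-p$. Its constants satisfy $C_2^2\ge8\ec^2/\mu$ and $r_\mu^{\mathrm c}\le(1+\sqrt2)p^2/\sqrt\kappa$. For $p\le1/2$, it thus covers only targets with $\ec^2/(\mu\eps)<1/(4\kappa)$. Our results concern the smaller targets with $\Gamma\ge1$. They bound what any extension of that theorem must pay, and they do not assert that it is tight within its own range.
\end{remark}

\subsection{General Convex Objectives}

\begin{corollary}[General convex complexity]\label{cor:convex}
Replace Assumption~\ref{ass:obj} by the requirement that $\phi$ is convex, has $L$-Lipschitz gradient, and has a minimizer of norm at most $\Omega$. Suppose that
\[
M_0=\min\bigl\{\ec^2\Omega^2/\eps^2,\ \sqrt{L\Omega^2/\eps}\bigr\}\ge1 .
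\]
Then Theorems~\ref{thm:trade} and~\ref{thm:free} hold with $\Gamma$, $M$ and $N$ all replaced by $M_0$. Conversely, for every $p>0$ and $\delta\in(0,1)$, a method with $O(M_0)$ zeroth-order calls and finitely many first-order calls solves every instance with probability at least $1-\delta$.\inapp
\end{corollary}

\section{Related work}

Our results connect probabilistic adaptive search with learning from mostly untrusted information. We know of no published lower bound that isolates the number of function evaluations in the probabilistic gradient model.

\paragraph{Probabilistic models and adaptive search.}
The methods in \cite{CS18,JSX24} use gradients that are accurate with a fixed probability and compare function values at every iteration. Reliability below $1/2$ is treated in \cite{GRVZ18} with exact values, and in \cite{SX25} with heavy-tailed value errors. Accelerated step search is developed in \cite{NST25} under an additional mean-square error bound, and in \cite{ZLHG26} under bounded corruption or finite moments. The review \cite{BCS26} compares the oracle models. The step-search bounds count iterations, so they charge the two oracles at the same rate.

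\paragraph{Corrupted majorities.}
Byzantine stochastic gradient descent assumes an honest majority \cite{AAL18}. Zeno uses loss evaluations to rank candidate gradients without that assumption \cite{XKG19}, and the selection step in Theorem~\ref{thm:upper} is in the same spirit. Accuracy limits under bounded perturbations of every gradient are studied in \cite{ST26}.

The closest conceptual precedent is the list-decodable and semi-verified learning of Charikar, Steinhardt and Valiant \cite{CSV17}, where little trusted information suffices to choose from a short list of solutions. In their setting, each datum is an entire function and is either corrupted or not. Lists of candidate solutions also arise under oblivious gradient noise \cite{DKPT24}. The kernel in Assumption~\ref{ass:oracle} may instead vary its false answers with the query point. Theorem~\ref{thm:free} shows that polylogarithmic lists of gradients can then leave $2^{cN}$ possible solutions.

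\paragraph{Lower-bound techniques.}
Maxima of linear forms with decreasing offsets go back to Nemirovski and Yudin \cite{NY83}, and their local smoothing to Guzm\'an and Nemirovski \cite{GN15}. Recent lower bounds use Moreau envelopes against exact function values \cite{W26}, show that a query reveals $O(1)$ hidden symbols on average \cite{D26,L26}, and combine nested scales with a common quadratic term \cite{O26}. Lemma~\ref{lem:smooth} and the revealing arguments use devices of these kinds. The new ingredients are the window family and the two compositions, which limit the number of distinct answers at every point.

Separate counts for two oracles are familiar from gradient sliding \cite{Lan16}. Our upper bound combines estimate sequences \cite{Nes04} with approximate proximal points, as in hybrid extragradient methods \cite{SS99}.

\section{Conclusion}

When gradients are rarely correct, additional samples are an expensive substitute for function values. At a sufficiently small fixed reliability, and in high dimension, a method that keeps its gradient calls at the accelerated order $N$ must keep its function evaluations at that order as well. At inverse polylogarithmic reliability, no gradient budget lowers their order, and $N$ describes the exact dependence on the corruption size, condition number and target.

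The constants in our constructions are far from any practical range. We have not determined the largest $p$ for which Corollary~\ref{cor:fixed}(i) holds, and we do not claim that the gradient cost in Theorem~\ref{thm:trade} is the largest possible. Whether an accelerated search can skip most of its tests when $p$ is only moderately below $1/2$ is a natural next question.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:product}}]
\emph{Step 1: Definition.}
Let $(g_a)$ be the window family and $m$ its multiplicity. For a leaf $a$, put $\bar g_a(\zeta)=\max\{4g_a(\zeta),1-\zeta_a\}$. Its forms have coefficient norm at most $172$, and
\[
\bar g_a(\chi_a)=0,\qquad 0\le1-z_a\le\bar g_a(z)\le172\quad\text{for every flow }z .
\]
If $a$ is not low at $z$, then $\bar g_a=4g_a$ on the box. Thus the functions $\bar g_a$ have at most $m+1$ restrictions to any box.

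The new labels are words of $\ell$ leaves. The coordinates are $\ell$ copies $\zeta^1,\dots,\zeta^\ell$ of the tree with their roots identified, and $\chi_\sigma=(\chi_{\sigma_1},\dots,\chi_{\sigma_\ell})$. Let $b=2^{10}$. For a word $v$ of length $k\le\ell$, define $h_k=b^{\ell-k}/2$ and
\begin{align*}
E_v&=\sum_{i\le k}b^{\ell-i}(1-\zeta^i_{v_i}),&
\bar E_v&=\sum_{i\le k}b^{\ell-i}\bar g_{v_i}(\zeta^i),\\
V_v&=2^{\ell+k}b^k(h_k-E_v)-1,&
U_v&=2^{\ell-k+1}\bar E_v-\tfrac14 .
\end{align*}
The function with label $\sigma$ is the maximum of the pieces $U_v$ over prefixes $v$ of $\sigma$, including the empty word, and the pieces $V_v$ over all other words $v$.

The forms in $U_v$ have coefficient norm at most $(2b)^\ell/5+1/4$. The form $V_v$ has coefficient norm at most $3\cdot4^\ell b^{2\ell-1}+1$. Both are at most $K=(2b)^{2\ell}$. On a box of radius $1/(1600DK)$, each piece differs from its central value by less than $1/4$. A piece that lies at least $1/2$ below another piece at the center can therefore be discarded on the whole box.

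\smallskip\noindent\emph{Step 2: Properties (F1) and (F2).}
At $\chi_\sigma$, each prefix has $U_v=-1/4$. Every other word has $E_v\ge b^{\ell-k}$ and $V_v\le-1$. This gives (F1).

Fix $z\in Z$, and evaluate all pieces at $z$. Call a word $v$ of length $k$ \emph{open} if $E_v<h_k$. Prefixes of open words are open, and the last letter of a nonempty open word has $z^k_{v_k}>1/2$. Hence the open words are exactly the prefixes of one word $v^\circ$, of length $k^\circ$. If a label $\sigma$ is not open, then $\bar E_\sigma\ge E_\sigma\ge1/2$ and $U_\sigma\ge3/4$. Such a label is not low, which gives (F2).

\smallskip\noindent\emph{Step 3: Multiplicity.}
If $v$ is not open, then $V_v\le-1$, whereas the empty word has $U=-1/4$. So $V_v$ can be discarded. Next let $v$ be a word of length $k<\ell$ that is not open, and let $v'$ extend it by one letter. Then
\[
\bar E_{v'}-\bar E_v\le172\,b^{\ell-k-1}\le h_k/2\le\bar E_v/2,
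\qquad
U_v-U_{v'}=2^{\ell-k}(2\bar E_v-\bar E_{v'})\ge h_k>1 ,
\]
so $U_{v'}$ can be discarded too.

Let the longest open prefix of $\sigma$ have length $k$. The remaining pieces are $V_v$ for open words longer than $k$, and $U_v$ for prefixes of $\sigma$ of length at most $k+1$. Their maximum on the box is determined by $k$ and, if $k<\ell$, by the restriction of $\bar g_{\sigma_{k+1}}$. The cases $k=k^\circ$ and $k=k^\circ-1$ therefore contribute at most $2(m+1)$ restrictions.

Finally, suppose $k\le k^\circ-2$. Let $q$ be the open word of length $j=k^\circ-1\ge1$. Since $E_q\le E_{v^\circ}<h_j/4$,
\[
V_q\ge\tfrac34\,2^{j-1}(2b)^\ell-1 .
\]
Every shorter open word has $V_v\le\frac12\,2^{j-1}(2b)^\ell-1$, and every $U_v$ is at most $(2b)^\ell/5$. Only $V_q$ and $V_{v^\circ}$ remain, and both are pieces for $\sigma$. All these labels thus have the same restriction. The multiplicity is at most $2m+3$.
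\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
\emph{Step 1: Definition.}
Use one copy $\zeta[u]\in\R^{\cI}$ of the coordinates for each word $u$ of length less than $S$. The distinguished coordinate $\zeta_0$ is that of the copy for the empty word. The vertex $\chi_\sigma$ equals $\chi_{\sigma_s}$ in the copy $u=\sigma_{<s}$, for $s=1,\dots,S$, and vanishes elsewhere. Fix a point $\pi$ of the original polytope $Z$, and put
\[
\nu=\frac1{2S},\qquad\tau=\frac\nu{9K},\qquad\eta'=\frac{\eta\tau}2=\frac\eta{36KS}.
\]
Define $G_\sigma=\max_sG_{\sigma,s}$, where, with $u=\sigma_{<s}$,
\[
G_{\sigma,s}(\zeta)=(1-s\nu)\zeta_0-\zeta[u]_0+4g_{\sigma_s}\bigl(\zeta[u]+\tau\zeta_0\pi\bigr).
\]
The coefficient norms are at most $2+4K(1+\tau)\le10K$.

On the box of radius $\eta'$ around $\chi_\sigma$, the argument of $g_{\sigma_s}$ is within $2\tau$ of $\chi_{\sigma_s}$. Hence $G_{\sigma,s}\le-s\nu+\tau+8K\tau\le0$, which is (F1).

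\smallskip\noindent\emph{Step 2: Bounds on one stage.}
Write $z=\sum_\sigma\lambda_\sigma\chi_\sigma$ as a convex combination, and let $\lambda(u)$ be the total weight of the words beginning with $u$. Put
\[
a_u=\lambda(u)+\tau,\qquad z^u=(z[u]+\tau\pi)/a_u\in Z .
\]
For $\|\zeta-z\|_\infty\le\eta'$, the argument of $g_{\sigma_s}$ is within $\eta'(1+\tau)\le\eta a_u$ of $a_uz^u$, so it lies in $a_u\cB(z^u)$. The first two terms of $G_{\sigma,s}$ sum to a number between $1-s\nu-a_u$ and $1-s\nu-a_u+2\tau$. By homogeneity and $\tau\le a_u$,
\begin{align}
G_{\sigma,s}&\le1-s\nu+9Ka_u&&\text{always},\label{eq:chainup}\\
G_{\sigma,s}&\ge1-s\nu+a_u&&\text{if $\sigma_s$ is not low at $z^u$}.\label{eq:chainlow}
\end{align}
The right-hand side of \eqref{eq:chainlow} is at least $1/2$. Each letter of a low word is therefore low at the point $z^u$ given by the preceding letters. By (F2) for the original family and induction on the position, at most one word is low.

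\smallskip\noindent\emph{Step 3: Passing letters.}
Let $\Pi(z,u)$ consist of the letters $v$ that are low at $z^u$ or satisfy $\lambda(uv)>a_u/(9K)$. There are at most $1+9K\le10K$ of them. Suppose $u=\sigma_{<s}$ and $\sigma_s\notin\Pi(z,u)$. Then \eqref{eq:chainlow} holds, which proves (a).

For $t>s$ we have $a_{\sigma_{<t}}\le a_u/(9K)+\tau$. By \eqref{eq:chainup} and $9K\tau=\nu$,
\[
G_{\sigma,t}\le1-(s+1)\nu+a_u+\nu\le G_{\sigma,s}
\]
on the box. Thus $G_\sigma=\max_{t\le s}G_{\sigma,t}$ there. The terms with $t<s$ are determined by $u$, and the last term by $u$ and $g_{\sigma_s}|_{\cB(z^u)}$. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
\emph{Step 1: Embedding.}
Let $d=\lceil16(w/\eta)^2\ln|\cI|\rceil$. There is a matrix $\mathsf E\in\R^{d\times\cI}$ whose columns are unit vectors with pairwise inner products at most $\xi=\eta/(2w)$ in absolute value. Indeed, for independent uniform entries $\pm d^{-1/2}$, Hoeffding's inequality bounds the failure probability for one pair by $2e^{-d\xi^2/2}$, and the sum over pairs is below one.

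Put $Y=\mathsf EZ$, $e_\sigma=\mathsf E\chi_\sigma$ and $\hat g_\sigma(y)=g_\sigma(\mathsf E^\top y)$. The function $\hat g_\sigma$ is convex and $K$-Lipschitz in the Euclidean norm. Since $\|z\|_1\le w$ on $Z$, every $y\in Y$ has $\|y\|^2\le2w$, and
\begin{equation}\label{eq:embed}
z\in Z,\quad\|y-\mathsf Ez\|\le\eta/2\qquad\Longrightarrow\qquad\mathsf E^\top y\in\cB(z).
\end{equation}
In particular, $|\hat g_\sigma|\le2K$ on $Y$ and $\hat g_\sigma(e_\sigma)\le0$.

\smallskip\noindent\emph{Step 2: The envelope.}
Let $r_i^2=(16K)^{1-i}$, so that $\sum_{i\ge s}r_i^2\le\frac{16}{15}r_s^2$. Put $\cY=r_1Y\times\dots\times r_RY$, $\mu_0=1/(16w)$ and $L_0=2K/\eta$. Define $H_\omega=\max_sH_{\omega,s}$, where
\[
H_{\omega,s}(y)=r_s^2\Bigl[\hat g_{\omega^s}(y^s/r_s)-\frac18\Bigr]
+\frac{\mu_0}2\Bigl[\sum_{i<s}\|y^i-r_ie_{\omega^i}\|^2+\sum_{i\ge s}\|y^i\|^2\Bigr],
\]
and let
\[
f_\omega(x)=\min_{y\in\cY}\Bigl\{H_\omega(y)+\frac{L_0}2\|x-y\|^2\Bigr\},
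\]
with minimizer $y_\omega(x)$. This is the Moreau envelope of a closed $\mu_0$-strongly convex function. It is therefore $L_0$-smooth and strongly convex with modulus $\mu_0L_0/(\mu_0+L_0)\ge1/(32w)$. Its gradient is $L_0(x-y_\omega(x))$, and it has the same minimizer and minimum as $H_\omega$ on $\cY$.

At the point $(r_ie_{\omega^i})_i$, each $H_{\omega,s}$ is at most $r_s^2(-\frac18+\frac1{15})$. Hence $\min f_\omega\le0$.

\smallskip\noindent\emph{Step 3: Locality.}
The function $\psi_\omega=H_\omega-\frac{\mu_0}2\|\cdot\|^2$ is a maximum of finite convex functions. Block $i$ of each of its subgradients has norm at most $Kr_i$. Put $\tilde x=L_0x/(L_0+\mu_0)$, and let $\bar y$ be the projection of $\tilde x$ onto $\cY$. By optimality, $y_\omega(x)$ is the projection of $\tilde x-v/(L_0+\mu_0)$ for some $v\in\partial\psi_\omega(y_\omega(x))$. Projection onto a product is nonexpansive in each block, so
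\begin{equation}\label{eq:local}
\|y_\omega^i(x)-\bar y^i\|\le Kr_i/L_0=r_i\eta/2\qquad\text{for all }\omega\text{ and }i .
\end{equation}
It follows that the gradients of any two $f_\omega$ differ by at most $L_0\eta\sqrt{16/15}\le3K$.

Choose $z^i\in Z$ with $\bar y^i=r_i\mathsf Ez^i$. Let $\mathcal N$ be the set of $y\in\cY$ with $\|y^i-\bar y^i\|\le r_i\eta/2$ for all $i$. By \eqref{eq:local}, both $f_\omega(x)$ and $\nabla f_\omega(x)$ are determined by $H_\omega|_{\mathcal N}$.

Let $s$ be the first index for which $\omega^s$ is not low at $z^s$. By \eqref{eq:embed}, $\hat g_{\omega^s}(y^s/r_s)\ge1/2$ on $\mathcal N$. Therefore
\begin{equation}\label{eq:gap}
f_\omega(x)-\min f_\omega\ge\tfrac38r_s^2>\eps_0,\qquad\text{where }\eps_0=r_R^2/4 .
\end{equation}
On $\cY$ we have $\|y^i-r_ie_{\omega^i}\|^2-\|y^i\|^2\le6wr_i^2$. Thus, for $t>s$ and $y\in\mathcal N$,
\[
H_{\omega,t}(y)-H_{\omega,s}(y)
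\le2Kr_t^2-\frac38r_s^2+3\mu_0w\sum_{i\ge s}r_i^2
\le r_s^2\Bigl(\frac18-\frac38+\frac15\Bigr)<0 .
\]
So $H_\omega=\max_{t\le s}H_{\omega,t}$ on $\mathcal N$. By (F2), the labels $\omega^i$ with $i<s$ are determined by $x$. Hence $H_\omega|_{\mathcal N}$ is determined by $x$, $s$ and $g_{\omega^s}|_{\cB(z^s)}$.

\smallskip\noindent\emph{Step 4: Scaling.}
Fix $x_0\in\cY$, and set
\[
\phi_\omega(x)=\alpha f_\omega(x_0+x/\beta),\qquad
\alpha=\eps/\eps_0,\qquad\beta^2=\alpha/(32w\mu).
\]
This function is $\mu$-strongly convex, and its smoothness constant is at most $64Kw\mu/\eta\le L$. By \eqref{eq:smooth}, the squared distance between two gradients is at most
\[
9K^2\alpha^2/\beta^2=288K^2w\alpha\mu=1152K^2w(16K)^{R-1}\mu\eps\le\ec^2 .
\]
On $\cY$, we have $-2K-\frac18\le H_\omega\le2K+\frac4{15}$. Hence $\phi_\omega(0)-\phi_\omega^\star\le5K\alpha\le\ec^2/\mu$. Assertions (a) and (b) follow from \eqref{eq:gap} and Step 3.

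If $R=1$, then $\alpha=4\eps$ and $\cY$ has squared diameter at most $8w$. The minimizer thus has squared norm at most $8w\beta^2=\eps/\mu$. For $n>Rd$, add $\mu/2$ times the squared norm of the remaining coordinates.
\end{proof}

\subsection{Complexity results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trade}}]
Let $D=2^J$ be the power of two in $[640A,1280A)$. For $C$ large enough, $X=\Lambda/D\ge2^{80}$. Take the family of Lemma~\ref{lem:product} with
\[
\ell=\lfloor(\log_2X)/80\rfloor\ge(\log_2X)/160 .
\]
Its multiplicity is $O(\ln^3A)$, which is at most $1/p$ for $c$ small enough. Its parameters $K=2^{22\ell}$ and $w=\ell D+1$ satisfy $1/\eta=1600DK\le K^2w$ and $|\Sigma||\cI|\le8^w$. Since $w\le2\ell D$ and $\ln(160K)\le21\ell$,
\[
2^{24}K^2w\ln(160K)\le2^{30}\ell^2\,2^{44\ell}D\le2^{80\ell}D\le\Lambda .
\]
Also $|\Sigma|=2^{\ell D}\ge X^{4A}$ and $80K\le X$, so Theorem~\ref{thm:common} applies.

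It remains to compare the gradient budgets. Using $A\ge2$ and $D<1280A\le X^A$, we have
\[
80K\Lambda\le DX^2\le X^{2A},\qquad(\Lambda/A)^A\le(1280X)^A\le X^{2A}.
\]
Hence $N(\Lambda/A)^A\le N|\Sigma|/(80K\Lambda)$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:free}}]
\emph{Step 1: One kernel for all objectives.}
Let $D$ be the largest power of two not exceeding $2^{-23}M$; it is at least $2$ for $C$ large enough. Put
\[
R=1+\lfloor\ln(\Gamma/M)/\ln688\rfloor,\qquad W=RD=\Theta(N).
\]
The window family satisfies \eqref{eq:smooth}, because $64Kw/\eta\le2^{24}D^2\le\kappa$, $1152K^2w\le2^{23}D\le M$ and $16K=688$. Lemma~\ref{lem:smooth} gives objectives indexed by $\omega\in\{0,1\}^W$ in dimension $O(RD^5)$.

By (F2) and Lemma~\ref{lem:smooth}(a), each point is an $\eps$-solution for at most one $\omega$. By part (b), the set $\{\nabla\phi_\omega(x):\omega\in\{0,1\}^W\}$ has $O(RJ^3)$ elements. This number is at most $1/p$ for $c$ small enough. Let $\mathbb P_x$ be uniform on this set. It satisfies Assumption~\ref{ass:oracle} for every $\omega$.

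\smallskip\noindent\emph{Step 2: Information in a function value.}
Fix $x$. Call a bit in block $i$ of $\omega$ \emph{light} if the corresponding edge is light for the flow $z^i$. Given $x$ and the preceding bits, exactly one of the two values of a bit is light.

Let $s$ be the first block that is not low. The earlier blocks have no light bits. The prefix of $\omega$ through its third light bit therefore contains all those blocks, and it contains either all of block $s$ or the third light edge of block $s$. By Lemmas~\ref{lem:window} and~\ref{lem:smooth}(b), this prefix determines $\phi_\omega(x)$. If there are fewer than three light bits, we take the prefix to be all of $\omega$.

\smallskip\noindent\emph{Step 3: Probability bound.}
Draw $\omega$ uniformly, and fix all other randomness. First-order answers do not depend on $\omega$. For each function value, reveal the unknown bits in order until the prefix from Step 2 is known. Record whether each new bit is light for the query that reveals it. Conditional on the past, each record is a fair coin. Extend the records by independent fair coins after the run ends.

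The method sees at most $3F$ values, so at most $9F$ revealed bits are recorded as light. If $9F\le W/8$, Hoeffding's inequality gives
\[
\mathbb P\{\text{at least $W/2$ bits are revealed}\}
\le\mathbb P\{\operatorname{Bin}(W/2,1/2)\le W/8\}\le e^{-W/16}.
\]
The complementary event, and the entire run on that event, are determined by the first $W/2$ bits. Conditional on those bits, each point named by the method is an $\eps$-solution with probability at most $2^{-W/2}$. Consequently,
\[
\mathbb P\{\text{solve}\}\le e^{-W/16}+2^{-W/2},\qquad
\mathbb P\{\text{hit}\}\le e^{-W/16}+(T+3F+1)2^{-W/2}.
\]
Since $W=\Theta(N)$ and $N\ge M\ge C$, the theorem follows for $c$ small and $C$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\emph{Step 1: One zeroth-order call identifies a gradient.}
At a point $y$, draw $\lceil p^{-1}\ln(53N/\delta)\rceil$ first-order answers. They include $\nabla\phi(y)$ except with probability at most $\delta/(53N)$. If they all agree, return that vector. Otherwise choose a unit vector $e$ on which the distinct answers have distinct projections, and let $a>0$ be the smallest gap between these projections.

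For $t=a/(2L)$, smoothness places $(\phi(y+te)-\phi(y))/t$ within $a/4$ of $\langle\nabla\phi(y),e\rangle$. The answer with the nearest projection is therefore the true gradient. We use this procedure at most $53N$ times and work on the event, of probability at least $1-\delta$, that it always succeeds. The method stops if it exhausts its stated budget.

\smallskip\noindent\emph{Step 2: Approximate proximal points without function values.}
Let $\Psi=\phi+\frac\lambda2\|\cdot-z\|^2$ with $\lambda\ge0$, and let $L'=L+\lambda$. One first-order call gives an estimate $\hat G$ of $\nabla\Psi(y)$ with error at most $\ec$. While $\|\hat G\|>4\ec$, replace $y$ by $y-\hat G/L'$. Each step decreases $\Psi$ by at least
\[
\frac{\|\hat G\|^2/2-\ec\|\hat G\|}{L'}\ge\frac{\|\hat G\|^2}{4L'}
\ge\max\Bigl\{\frac{4\ec^2}{L'},\ \frac{\Psi(y)-\min\Psi}{4\kappa}\Bigr\}.
\]
The last bound uses $\|\nabla\Psi(y)\|\le\frac54\|\hat G\|$ and the fact that $\Psi$ has condition number at most $\kappa$. From an initial gap $\mathcal E$, the loop therefore stops within $O(\kappa\ln(2+L'\mathcal E/\ec^2))$ calls, at a point with $\|\nabla\Psi(y)\|\le5\ec$. For $\lambda=0$, this point has objective gap at most $25\ec^2/(2\mu)$.

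\smallskip\noindent\emph{Step 3: First phase.}
Let $z_0=0$ and $\alpha_k=2/(k+1)$. For $k=1,\dots,\lceil50M\rceil$, apply Step 2 with center and starting point $z_{k-1}$ and with $\lambda_k=(1-\alpha_k)\mu/\alpha_k$. Call the result $y_k$, and obtain $g_k=\nabla\phi(y_k)$ by Step 1. Define
\begin{align*}
q_k(x)&=(1-\alpha_k)q_{k-1}(x)+\alpha_k\Bigl[\phi(y_k)+\langle g_k,x-y_k\rangle+\frac\mu2\|x-y_k\|^2\Bigr],\\
u_k&=(1-\alpha_k)u_{k-1}+\alpha_k\phi(y_k),\qquad
\bar y_k=(1-\alpha_k)\bar y_{k-1}+\alpha_ky_k .
\end{align*}
No initial values are needed, since $\alpha_1=1$. The minimizer of $q_k$ is $z_k=(1-\alpha_k)z_{k-1}+\alpha_k(y_k-g_k/\mu)$, so $q_k$ and $u_k$ enter only the analysis. Put $\mathcal E_k=u_k-\min q_k$. Since $q_k\le\phi$ and $\phi^\star\le\phi(\bar y_k)\le u_k$,
\begin{equation}\label{eq:cert}
\phi(\bar y_k)-\phi^\star\le\mathcal E_k,\qquad\frac\mu2\|z_k-x^\star\|^2\le\mathcal E_k ,
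\end{equation}
where $x^\star$ is the minimizer of $\phi$.

Let $b_k=g_k+\mu(z_{k-1}-y_k)$ and $h_k=g_k+\lambda_k(y_k-z_{k-1})$. Then $\|h_k\|\le5\ec$ and $g_k=\alpha_kh_k+(1-\alpha_k)b_k$. Minimizing the sum of the two quadratics in $q_k$, and using convexity of the squared norm, gives
\[
\mathcal E_k=(1-\alpha_k)\mathcal E_{k-1}+\frac{\alpha_k}{2\mu}\bigl(\|g_k\|^2-(1-\alpha_k)\|b_k\|^2\bigr)
\le(1-\alpha_k)\mathcal E_{k-1}+\frac{25\alpha_k^2\ec^2}{2\mu}.
\]
Multiplying by $k(k+1)$ and summing yields $\mathcal E_k\le50\ec^2/(\mu(k+1))$. The phase thus ends with objective gap at most $\eps\Gamma/M$.

Each inner loop has $L'\le26L$. Its initial gap is at most $\phi(z_{k-1})-\phi^\star\le25\kappa\ec^2/\mu$, by \eqref{eq:cert} for $k\ge2$ and by Assumption~\ref{ass:obj} for $k=1$. The inner loops therefore use $O(M\kappa\ln(2\kappa))$ calls in total.

\smallskip\noindent\emph{Step 4: Second phase.}
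If $\Gamma=M$, the target has been reached. Otherwise $M=\sqrt\kappa$, and we continue with Nesterov's method, obtaining each gradient by Step 1. With $t$ exact gradients, this method multiplies the objective gap by at most $2e^{-t/\sqrt\kappa}$ \cite[Section~2.2]{Nes04}. Hence
\[
F\le\lceil50M\rceil+\lceil M\ln(2\Gamma/M)\rceil\le53N .
\]
If $\Gamma\ge\kappa$, omit the first phase and start Nesterov's method at the origin. It needs $\lceil\sqrt\kappa\ln(2\Gamma)\rceil\le3N$ gradients.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:convex}}]
Put $\mu=\eps/\Omega^2$, so that the quantity $M$ in \eqref{eq:N} equals $M_0$. For the lower bounds, decrease $\ec$ if necessary until $\Gamma=M$. An oracle with a smaller corruption bound remains admissible. Now $N=M$, and both constructions use $R=1$. By Lemma~\ref{lem:smooth}, their minimizers have squared norm at most $\eps/\mu=\Omega^2$, so the hard objectives belong to the stated class.

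For the upper bound, suppose first that $M_0=\sqrt{L\Omega^2/\eps}$. Nesterov's convex method has gap at most $4L\Omega^2/(t+2)^2$ after $t$ exact gradients \cite[Section~2.2]{Nes04}. Step 1 of the preceding proof supplies each of them with one zeroth-order call.

Otherwise $M_0=\ec^2/(\mu\eps)$. Apply the first phase to $\phi+\frac\mu2\|\cdot\|^2$ for $\lceil100M_0\rceil$ iterations. The bound on $\mathcal E_k$ does not use the initial gap, so the regularized problem is solved to accuracy $\eps/2$. Regularization adds at most $\mu\Omega^2/2=\eps/2$. In both cases, choose the sample size in Step 1 so that the failure probabilities sum to at most $\delta$.
\end{proof}

\end{document}
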